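# ERROR EXPONENT BOUNDS FOR SUBSPACE DETECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fletcher, Rangan and Goyal found the minimum signal-to-noise ratio (SNR) for detecting which of exponentially many $K$-dimensional subspaces of $\mathbb R^N$ contains a Gaussian signal, and showed that independent, uniformly generated subspaces attain it. This paper shows that such subspaces do not attain the best error exponent at low rates, even after expurgation, for any fixed ratio $\alpha=K/N\le 1/2$ and any SNR. When $1/\alpha$ is an integer, we determine the optimal zero-rate exponent. For $\alpha=1/2$, we show that the optimal exponent at a small rate $R$ falls short of this limit by $\Theta(1/\log(1/R))$. The constant is found within a factor of 1.63 in general, and exactly for sets closed under orthogonal complements. The converse rests on a sharp packing bound: as $\epsilon\to0$, the largest rate of half-dimensional subspaces whose pairwise principal angles $\phi$ have mean $\cos^2 2\phi$ at most $\epsilon$ is $2^{-(1+o(1))/(2\epsilon)}$.

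***Index Terms*—** error exponents, Grassmannian codes, isoclinic subspaces, maximum likelihood, unions of subspaces

## 1. INTRODUCTION

A union of subspaces is a basic model for a sparse signal. Suppose $x$ lies in one of $J$ known $K$-dimensional subspaces of $\mathbb R^N$, and we observe
$$y=x+d,\qquad d\sim\mathcal N(0,I_N). \tag{1}$$
The detection problem is to identify the subspace from $y$.

Fletcher, Rangan and Goyal [1] studied this problem with $K/N$ and $(\log_2J)/N$ held fixed. They found a critical SNR below which no set of subspaces can be detected reliably. Above it, independent and uniformly generated subspaces succeed. Their threshold therefore cannot be improved. We ask how much faster the error probability can decay when the subspaces are designed.

Classical channels suggest an answer. For the binary symmetric channel, a random code with its bad words removed attains the optimal exponent as the rate $R$ tends to zero, and it comes within $O(\sqrt R)$ of that limit [2, 3]. Both statements fail for subspace detection. Expurgation cannot repair the random sets of [1]. Moreover, when $K=N/2$, even the best sets lose an amount of order $1/\log(1/R)$.

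The reason is geometric. As in noncoherent communication [4], the pairwise error probability depends on all the principal angles between two subspaces. For a given mean squared cosine it is best to have all angles equal, and such subspaces are called *isoclinic*. When $K=N/2$, exactly equi-isoclinic families are governed by the Hurwitz–Radon theory of anticommuting matrices and have only $O(\log N)$ members [5, 6]. At a positive rate, we need to know how nearly isoclinic an exponentially large family can be.

The closest earlier results concern approximately anticommuting matrices. Lower bounds on their dimension appear in [7–9], and constructions from Clifford algebras in [8, 10]. A dimension bound places no limit on $J$ when the accuracy is fixed and $N\to\infty$, while a volume argument gives only $\log J=O(N^2)$. We show that $\log J=O(N)$ once the error is small, and we find the exponential order of the best constant as the error tends to zero.

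Throughout, we consider general subspace sets, not only those generated by frames. Proofs are given in Section 6.

## 2. SUBSPACE SIGNAL MODELS AND EXPONENTS

We use the terminology of [1]. A *$(J,N,K)$-subspace set* consists of $J$ subspaces $S_1,\dots,S_J$ of $\mathbb R^N$, each of dimension $K$. Its *rate* is $(\log_2J)/N$. It is *independent and uniformly generated* if the $S_j$ are independent with rotationally invariant distributions. We fix a rational ratio $\alpha=K/N\in(0,1/2]$ and an SNR $\gamma>0$.

**Assumption 1** *The index $\theta$ is uniform on $\{1,\dots,J\}$. Given $\theta=j$, the signal in (1) is independent of $d$ with distribution $\mathcal N(0,(\gamma/\alpha)P_j)$, where $P_j$ is the orthogonal projection onto $S_j$.*

Let $P_{\rm err}$ be the error probability of the maximum likelihood estimate of $\theta$.

**Definition 1** *For $R>0$, the* optimal error exponent *is*
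$$E(R)=\limsup_{N\to\infty}\ -\frac1N\ln\,\inf P_{\rm err},$$
*where the infimum is over $(J,N,\alpha N)$-subspace sets of rate at least $R$. The* zero-rate exponent *is $E(0^+)=\lim_{R\downarrow0}E(R)$.*

For subspaces $S,S'$ with principal angles $\phi_1,\dots,\phi_K$, define the *distance*
$$D(S,S')=\frac1{2N}\sum_{k=1}^K\ln(1+c\sin^2\phi_k),\qquad c=\frac{\gamma^2}{4\alpha(\alpha+\gamma)}. \tag{2}$$
This is the Bhattacharyya distance per dimension between the two distributions of $y$.

We also need Wachter's theorem [11, 12]. Take two independent, uniformly distributed subspaces of dimension $\beta n$ in $\mathbb R^n$, where $0<\beta\le1$. As $n\to\infty$, the empirical distribution of their squared principal cosines converges weakly in probability to
$$w_\beta(du)=\frac{\sqrt{u(4\beta(1-\beta)-u)}}{2\pi\beta u(1-u)}\,\mathbf 1_{\{0<u<4\beta(1-\beta)\}}\,du+\Big(2-\frac1\beta\Big)_+\delta_1(du).$$
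For $\beta\in[\alpha,1]$, put
$$F(\beta)=\frac\alpha2\int\ln\Big(1+c\Big(1-\frac{\alpha u}\beta\Big)\Big)\,w_\beta(du). \tag{3}$$
The endpoint values are the *independent* and *isoclinic* exponents,
$$E_{\rm ind}=F(\alpha),\qquad E_{\rm iso}=F(1)=\frac\alpha2\ln\big(1+c(1-\alpha)\big).$$

## 3. ZERO-RATE EXPONENT BOUNDS

Our first result describes the random sets of [1] and serves as a benchmark.

**Theorem 1** *Fix $R>0$, and take an independent and uniformly generated set with $J=\lceil2^{NR}\rceil$. With probability tending to one as $N\to\infty$:*

*(a) the set has $P_{\rm err}\le\exp(-N(E_{\rm ind}-R\ln2-o(1)))$; and*

*(b) every subset with at least two members, used as a subspace set, has $P_{\rm err}\ge\exp(-N(E_{\rm ind}+o(1)))$.*

Thus $E_{\rm ind}$ is the zero-rate exponent of these sets, however many subspaces are discarded. Designed sets do strictly better.

**Theorem 2** *Let $\alpha\in(0,1/2]$ be rational and let $\gamma>0$.*

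*(a) The zero-rate exponent satisfies*
$$E_{\rm ind}<F(\alpha\lfloor1/\alpha\rfloor)\le E(0^+)\le E_{\rm iso}.$$

*(b) Suppose $r=1/\alpha$ is an integer. Then $E(0^+)=E_{\rm iso}$. More precisely, write $r$ as a product of powers of distinct primes, and let $p$ be the smallest of these powers. As $R\to0$,*
$$E_{\rm iso}-E(R)=O\big((\log_2(1/R))^{-\log_2p}\big).$$

For example, when $\alpha=1/2$,
$$E_{\rm ind}=\frac12\ln\frac{1+\sqrt{1+c}}2,\qquad E(0^+)=\frac14\ln\Big(1+\frac c2\Big).$$
As $\gamma\to\infty$, these are $\frac14\ln(\gamma/8)+o(1)$ and $\frac14\ln(\gamma/4)+o(1)$. In this limit, independent subspaces need 3 dB more SNR to reach the same zero-rate exponent.

When $1/\alpha$ is not an integer, the exact value of $E(0^+)$ remains open.

## 4. SUBSPACE PACKING BOUNDS

In this section and the next, $\alpha=1/2$. Two subspaces are at distance $E_{\rm iso}$ when all their principal angles equal $\pi/4$. We measure the departure from this position by the *defect*
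$$\operatorname{def}(S,S')=\frac1K\sum_{k=1}^K\cos^22\phi_k.$$
Let $J(N,\epsilon)$ be the largest number of $N/2$-dimensional subspaces of $\mathbb R^N$ whose pairwise defects are all at most $\epsilon$, and let
$$R^*(\epsilon)=\limsup_{N\to\infty}\frac1N\log_2J(N,\epsilon).$$
The Grassmannian has dimension $N^2/4$, so it is not evident that $R^*(\epsilon)$ is finite for any $\epsilon>0$.

**Theorem 3** *For all sufficiently small $\epsilon>0$, the rate $R^*(\epsilon)$ is positive and finite, and*
$$\lim_{\epsilon\to0}\ 2\epsilon\log_2\frac1{R^*(\epsilon)}=1.$$

The construction divides $\mathbb R^N$ into blocks of dimension about $2^{1/(2\epsilon)}$, each carrying about $1/\epsilon$ anticommuting matrices. The converse shows that no other arrangement improves the leading term of $\log R^*(\epsilon)$. It assumes no block structure.

## 5. LOW-RATE EXPONENT BOUNDS

Our final result gives the cost of a positive rate. Define $E^\perp(R)$ as in Definition 1, using only sets that contain the orthogonal complement of each of their members.

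**Theorem 4** *Let $\alpha=1/2$ and $\lambda=c/(2+c)=\gamma^2/(\gamma^2+4\gamma+2)$. As $R\to0$ with $\gamma$ fixed:*

*(a) for sets closed under orthogonal complements,*
$$E^\perp(R)=E_{\rm iso}-\frac{\lambda^2+o(1)}{16\log_2(1/R)};$$

*(b) for arbitrary sets,*
$$\frac{\lambda-\ln(1+\lambda)-o(1)}{8\log_2(1/R)}\ \le\ E_{\rm iso}-E(R)\ \le\ \frac{\lambda^2+o(1)}{16\log_2(1/R)}.$$

The ratio of the two constants in (b) is below $1/(2-2\ln2)<1.63$ at every SNR. It is below $1.10$ at 0 dB and tends to one as $\gamma\to0$. We do not know whether the constant in (a) is also exact for arbitrary sets.

Theorem 4 shows that coming within $\Delta$ of the zero-rate exponent forces the rate to be exponentially small in $1/\Delta$. This law depends on the ratio $\alpha$. By Theorem 2(b), the loss is $O((\log(1/R))^{-2})$ when $\alpha=1/4$.

## 6. PROOFS

### 6.1. Proof of Theorem 1

We first relate errors to distances. Part (a) below is the usual union bound; compare [4].

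**Lemma 1** *Let $e_j$ be the error probability given $\theta=j$.*

*(a) If all pairwise distances are at least $D_0$, then $P_{\rm err}\le Je^{-ND_0}$.*

*(b) For $i\ne j$, we have $e_i+e_j\ge\exp(-ND(S_i,S_j)-\sqrt N)$.*

*(c) If $D_0<E(R)$, then for arbitrarily large $N$ there are at least $2^{NR}/2$ subspaces with pairwise distances at least $D_0$. If $\alpha=1/2$ and $D_0<E^\perp(R)$, this set can be taken closed under complements.*

*Proof.* Let $p_j$ be the density of $\mathcal N(0,\Sigma_j)$, where $\Sigma_j=I+(\gamma/\alpha)P_j$. The eigenvalues of $P_i+P_j$ are $1\pm\cos\phi_k$ together with $N-2K$ zeros. Hence
$$\int\sqrt{p_ip_j}=\frac{(\det\Sigma_i)^{1/2}}{\det((\Sigma_i+\Sigma_j)/2)^{1/2}}=e^{-ND(S_i,S_j)}.$$
The union bound gives (a).

Let $\mu$ be the probability density proportional to $\sqrt{p_ip_j}$, and let $\ell=\ln(p_i/p_j)$. An orthogonal map exchanges $S_i$ and $S_j$, so $\mathbf E_\mu\ell=0$. The precision matrix of $\mu$ is $(\Sigma_i^{-1}+\Sigma_j^{-1})/2$, and $\ell=y^T(\Sigma_j^{-1}-\Sigma_i^{-1})y/2$. Thus, under $\mu$, $\ell$ is a combination of $N$ independent squared standard Gaussians with coefficients in $[-1,1]$. Its variance is at most $2N$. By Jensen's inequality,
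$$e_i+e_j\ge\int\min(p_i,p_j)=e^{-ND(S_i,S_j)}\,\mathbf E_\mu e^{-|\ell|/2}\ge e^{-ND(S_i,S_j)-\sqrt N}.$$

For (c), take sets whose exponent exceeds $D_0$ by a fixed amount. Keep the better half of the subspaces, or of the complementary pairs. Every retained subspace has $e_j\le4P_{\rm err}$, and (b) applies. □

Now let $S$ have orthonormal basis $V$. Let $S'$ have projection $UPU^T$, with $P$ fixed and $U$ uniform on $SO(N)$. Then
$$D(S,S')=\frac1{2N}\ln\det\big((1+c)I-cV^TUPU^TV\big).$$
The matrix in the determinant is at least $I$, so this is a $(c/\sqrt N)$-Lipschitz function of $U$ in the Frobenius norm.

An $L$-Lipschitz function on $SO(N)$, $N\ge3$, deviates from its mean by more than $\eta$ with probability at most $2\exp(-c_0N\eta^2/L^2)$, where $c_0>0$ is absolute [13, Ch. 5]. Take $\eta=N^{-1/4}$ and a union bound over the $J^2=e^{O(N)}$ pairs. The mean tends to $E_{\rm ind}$ by Wachter's theorem. So, with probability tending to one, all distances equal $E_{\rm ind}+o(1)$ uniformly.

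Lemma 1(a) now gives part (a). Averaging Lemma 1(b) over the pairs of a subset gives part (b). □

### 6.2. Proof of Theorem 2

*Upper bound.* Expanding $\|\sum_j(P_j-\alpha I)\|_F^2\ge0$ shows that some pair has mean squared cosine at least $\alpha-1/(J-1)$. By concavity of the logarithm in (2), its distance is at most $E_{\rm iso}+O(1/J)$. Lemma 1(c) gives $E(R)\le E_{\rm iso}$ for all $R>0$.

*Strict inequality.* Let $m_k(\beta)=\int(u/\beta)^kw_\beta(du)$ and $g(z)=\sum_{k\ge1}m_k(\beta)z^k$. The law $w_\beta$ is that of one free projection of trace $\beta$ compressed by another [12]. Each projection has $S$-transform $(1+z)/(\beta+z)$, and multiplying the transforms gives
$$z(1+g)^2=g(1+\beta g).$$
Equivalently, $g=h/(1-h)$, where $h=z+(1-\beta)h^2$. Hence every $m_k$ is a polynomial in $1-\beta$ with nonnegative coefficients, and $m_2=2-\beta$. Expanding (3),
$$F(\beta)=\frac\alpha2\Big[\ln(1+c)-\sum_{k\ge1}\frac{m_k(\beta)}k\Big(\frac{\alpha c}{1+c}\Big)^k\Big].$$
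So $F$ is strictly increasing. Since $\lfloor1/\alpha\rfloor\ge2$, the first inequality in (a) follows.

*Construction.* We use two lemmas. The first is the Gilbert–Varshamov argument.

**Lemma 2** *Let $\mathcal A$ be a finite alphabet, and let $f_1,f_2$ be symmetric functions on $\mathcal A^2$, each with values in an interval of length $B$. Suppose that, for every $a$, the average of $f_i(a,\cdot)$ is at least $\mu_i$, and $f_1(a,a)<\mu_1-\eta$, where $\eta>0$. Then there are at least $\frac12\exp(2L\eta^2/B^2)$ words in $\mathcal A^L$ such that any two satisfy*
$$\frac1L\sum_{l=1}^Lf_i(a_l,b_l)\ge\mu_i-\eta,\qquad i=1,2.$$

*Proof.* Choose words greedily. By Hoeffding's inequality, each choice excludes at most a fraction $2\exp(-2L\eta^2/B^2)$ of all words, itself included. □

Our letters will be subspaces of $\mathbb R^n$, and a word stands for their direct sum in $\mathbb R^{nL}$. Distances and defects of direct sums are averages over the blocks. For large $L$, Lemma 2 supplies every rate up to
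$$\eta^2/(nB^2). \tag{4}$$
When only one function is needed, we take $f_2=f_1$.

The second lemma supplies the alphabet. It combines packings from Heisenberg groups [14] with the norm form underlying tensor product constructions of partial ovoids [15].

**Lemma 3** *Let $r\ge2$ be an integer, let $p$ be as in Theorem 2(b), and let $m$ be odd. Put $n=2r^{2^{m-1}}$. There are $p^m$ subspaces of dimension $n/r$ in $\mathbb R^n$ such that every principal angle between any two has squared cosine $1/r$.*

*Proof.* First let $r$ be a prime power. For $x,y\in\mathbb F_{r^m}$, let
$$A(x,y)=\prod_{i=0}^{m-1}\big(x^{r^i}-y^{r^i}\big)\in\mathbb F_r$$
be the norm of $x-y$. The matrix $A$ is alternating, since $m$ is odd, and its off-diagonal entries are nonzero. Expanding the product shows that its rank is at most $2^m$. By the normal form of an alternating matrix,
$$A(x,y)=a_x\cdot b_y-a_y\cdot b_x$$
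for some $a_x,b_x\in\mathbb F_r^k$, where $k=2^{m-1}$.

Let $\chi$ be a nontrivial additive character of $\mathbb F_r$. For $t\in\mathbb F_r$, define unitary operators on complex functions on $\mathbb F_r^k$ by
$$(U_x(t)f)(z)=\chi(t\,a_x\cdot z)f(z-tb_x).$$
They satisfy
$$U_x(t)U_y(u)=\chi(tuA(x,y))\,U_y(u)U_x(t). \tag{5}$$
For fixed $x$ they commute, and $U_x(t)U_x(u)$ is a scalar multiple of $U_x(t+u)$. Rescale them by phases so that they fix a common eigenvector. Then $U_x$ represents the additive group of $\mathbb F_r$, and $Q_x=r^{-1}\sum_tU_x(t)$ is an orthogonal projection.

For $x\ne y$ and $u\ne0$, relation (5) shows that $U_y(u)$ has trace zero and that $Q_xU_y(u)Q_x=0$. Hence every $Q_x$ has rank $r^{k-1}$, and $Q_xQ_yQ_x=Q_x/r$.

For general $r$, take $p^m$ such projections for each prime power factor and tensor corresponding members. Finally, regard $\mathbb C^{r^k}$ as $\mathbb R^{2r^k}$. □

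To prove (b), use this alphabet with $m\ge3$ and $q=p^m$. Distinct letters are at distance $E_{\rm iso}$. Apply Lemma 2 with $f_1=D$, $B=E_{\rm iso}$ and $\eta=E_{\rm iso}/q$, and keep $\lceil2^{NR}\rceil$ words. By (4) and Lemma 1(a),
$$E(R)\ge(1-2/q)E_{\rm iso}-R\ln2\qquad\text{if }R\le\frac1{nq^2}.$$
We have $\log_2(nq^2)=O(2^m)$. So the largest admissible odd $m$ has $2^m\ge c_r\log_2(1/R)$ for some $c_r>0$. Since $q=(2^m)^{\log_2p}$, part (b) follows.

For the remaining inequality in (a), let $r=\lfloor1/\alpha\rfloor$ and $\beta=r\alpha$. Tensor the $q$ subspaces of Lemma 3, one by one, with $q$ independent uniform subspaces of dimension $\beta n'$ in $\mathbb R^{n'}$. The resulting letters have ratio $\alpha$. Their squared cosines are $u/r=\alpha u/\beta$, where $u$ runs over the squared cosines of the random factors.

Given $\eta>0$, Wachter's theorem provides $n'$ and a realization with all pairwise distances at least $F(\beta)-\eta$. For small $\eta$, Lemmas 2 and 1(a) give
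$$E(0^+)\ge(1-1/q)(F(\beta)-\eta)-\eta.$$
Let $\eta\to0$ and $q\to\infty$. □

### 6.3. Proof of Theorem 3

Represent $S_j$ by the reflection $\Gamma_j=2P_j-I$, and put
$$X_{ij}=\tfrac12(\Gamma_i\Gamma_j+\Gamma_j\Gamma_i)=2(P_i+P_j-I)^2-I.$$
The eigenvalues of $X_{ij}$ are the numbers $\cos2\phi_k$, each taken twice. Write $\operatorname{tr}=N^{-1}\operatorname{Tr}$ for $N\times N$ matrices. Then
$$\operatorname{def}(S_i,S_j)=\operatorname{tr}X_{ij}^2=\tfrac12\big(1+\operatorname{tr}\Gamma_i\Gamma_j\Gamma_i\Gamma_j\big). \tag{6}$$
We prove the converse in a form that also serves for Theorem 4.

**Lemma 4** *There is a function $\omega(\epsilon)$, tending to zero with $\epsilon$, such that the following holds for all sufficiently small $\epsilon>0$. Let $\Gamma_1,\dots,\Gamma_J$ be real symmetric $N\times N$ involutions with $\ln J\ge2/\sqrt\epsilon$. Suppose*
$$\operatorname{tr}X_{ij}\le\sqrt\epsilon\quad(i\ne j),\qquad\frac1{J^2}\sum_{i,j}\operatorname{tr}X_{ij}^2\le\epsilon. \tag{7}$$
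*Then $\ln J\le N\,2^{-(1-\omega(\epsilon))/(2\epsilon)}$.*

The proof follows the covariance of a random product of the $\Gamma_j$. Step 1 makes its eigenvalues small initially. Steps 2 and 3 show that a certain correlation persists, and that very small eigenvalues cannot carry it. Step 4 shows that this correlation forces entropy to be produced between the two eigenvalue scales, which must therefore be far apart.

*Proof.* Let $\mathcal H$ be the space of real $N\times N$ matrices, with inner product $\langle A,B\rangle=\operatorname{tr}A^TB$ and norm $\|\cdot\|$. Let $\Gamma$ be uniform on the $\Gamma_j$, which are distinct by (7). Put
$$\delta=(4\epsilon)^{1/4},\qquad t=\sqrt\epsilon\,\ln J.$$

*Step 1: a nearby random matrix with small covariance.* We use the Gaussian observation argument of [16, 17]. Let $Y=\sqrt t\,\Gamma+Z$, where $Z$ is an independent standard Gaussian vector in $\mathcal H$. Set
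$$M=\mathbf E[\Gamma\mid Y],\qquad W=\Gamma-M.$$
Then $W$ is symmetric, $\|W\|_{\rm op}\le2$ and $\mathbf E\|W\|^2\le1$. The conditional mean estimates $\langle\Gamma,A\rangle$ at least as well as $\langle Y,A\rangle/\sqrt t$ does, so
$$\mathbf E\langle W,A\rangle^2\le\|A\|^2/t\qquad(A\in\mathcal H). \tag{8}$$

The mutual information between $\Gamma$ and $Y$ is at most $t/2$ nats. Let $\widetilde\Gamma$ be a conditionally independent sample from the posterior. Fano's inequality gives
$$\Pr(\widetilde\Gamma=\Gamma)\le\frac{t/2+\ln2}{\ln J}\le\sqrt\epsilon.$$
By the first condition in (7),
$$\mathbf E\|M\|^2=\mathbf E\langle\Gamma,\widetilde\Gamma\rangle\le2\sqrt\epsilon=\delta^2. \tag{9}$$

*Step 2: a slowly decaying correlation.* For a symmetric matrix $G$, define symmetric operators on $\mathcal H\oplus\mathcal H$ by
$$T_G(A,B)=(GB,GA),\qquad O_G(A,B)=(-GAG,GBG).$$
If $G^2=I$, both are involutions and $T_GO_G=-O_GT_G$. Let $H=\mathbf EO_\Gamma$, which is a contraction.

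Start a walk at $v_0=(W,0)$. At each arrival of an independent unit-rate Poisson process, apply $T_G$ with a fresh copy $G$ of $\Gamma$. The state $v_s$ always has at most one nonzero component, of operator norm at most 2. Its second moment operator $\tau_s=\mathbf E[v_s\otimes v_s]$ satisfies
$$\frac{d\tau_s}{ds}=\mathbf E[T_\Gamma\tau_sT_\Gamma]-\tau_s,\qquad\operatorname{Tr}\tau_s\le1,\qquad\tau_0\preceq I/t. \tag{10}$$
We claim that
$$\operatorname{Tr}\tau_sH\ge e^{-2\epsilon s}-2\epsilon-2\delta. \tag{11}$$

Let $v'_s$ be the walk with the same jumps, started at $(\Gamma,0)$. Then $\|v_s-v'_s\|=\|M\|$. By (9) and Cauchy–Schwarz, $\operatorname{Tr}\tau_sH$ is within $2\delta$ of $\mathbf E\langle v'_s,Hv'_s\rangle$.

Let $\Phi(A)=\mathbf E[\Gamma A\Gamma]$, a symmetric contraction of $\mathcal H$, and let $\Lambda=I+\Phi\succeq0$. After $k$ jumps, the nonzero component of $v'_s$ is a product $A$ of $k+1$ independent copies of $\Gamma$. With $G$ a further copy, the conditional mean of $\langle v'_s,Hv'_s\rangle$ is
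$$(-1)^{k+1}\mathbf E\operatorname{tr}(A^TGAG)=\mathbf E\langle G,(-\Phi)^{k+1}G\rangle.$$
Averaging over the Poisson variable $k$ gives
$$\mathbf E\langle v'_s,Hv'_s\rangle=\mathbf E\langle G,(I-\Lambda)e^{-s\Lambda}G\rangle.$$
By (6) and (7), $\mathbf E\langle G,\Lambda G\rangle\le2\epsilon$. For $x\ge0$ we have $(1-x)e^{-sx}\ge e^{-sx}-x$, and the right side is convex and decreasing. Jensen's inequality for the averaged spectral measure of $\Lambda$ at $G$ proves (11).

*Step 3: removing small eigenvalues.* Let $b=\delta^2t/(2N^2)$. By functional calculus, split $\tau_s=\sigma_s+\nu_s$, where
$$\sigma_s=(\tau_s-b)_+,\qquad\nu_s=\min(\tau_s,b).$$
Put $H'=\mathbf EO_W$, and let $W'$ be an independent copy of $W$. The map $A\mapsto WAW$ is $W\otimes W$, so (8) gives
$$\operatorname{Tr}(H')^2=2N^2\,\mathbf E\langle W,W'\rangle^2\le2N^2/t.$$
Since $\operatorname{Tr}\nu_s^2\le b$, it follows that $|\operatorname{Tr}\nu_sH'|\le\delta$.

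Next,
$$\Gamma A\Gamma-WAW=MA\Gamma+WAM,$$
which has norm at most $6\|M\|$ whenever $\|A\|_{\rm op}\le2$. Thus $\|(H-H')v_s\|\le6\delta$ always. Since $0\preceq\nu_s\preceq\tau_s$,
$$|\operatorname{Tr}\nu_s(H-H')|\le(\operatorname{Tr}\nu_s)^{1/2}\big(\operatorname{Tr}\tau_s(H-H')^2\big)^{1/2}\le6\delta.$$
Combining these bounds with (11), and using $2\epsilon\le\delta$,
$$\operatorname{Tr}\sigma_sH\ge e^{-2\epsilon s}-10\delta. \tag{12}$$

*Step 4: entropy production.* Let $a=\delta b$, and define
$$f(x)=\int_0^x\ln(1+u/a)\,du,\qquad\Psi(s)=\operatorname{Tr}f(\tau_s).$$
Then $\Psi(s)\ge0$, and (10) gives
$$\Psi(0)\le\ln\Big(1+\frac1{ta}\Big)=\ln\Big(1+\frac{8N^2}{\delta^7(\ln J)^2}\Big). \tag{13}$$

Fix $s$ and work in an orthonormal eigenbasis of $\tau_s$. Denote its eigenvalues by $x_i$, and put $\bar x_i=(x_i-b)_+$. Write $T=T_\Gamma$. Since $T$ is symmetric and orthogonal, (10) gives
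$$-\Psi'(s)=\frac12\sum_{i,j}\mathbf E[T_{ij}^2]\,(x_i-x_j)\ln\frac{x_i+a}{x_j+a}. \tag{14}$$
Define
$$\pi_{ij}=\mathbf E[T_{ij}^2]\,\frac{x_i+x_j}2,\qquad z_{ij}=\frac{|\bar x_i-\bar x_j|}{(1+2\delta)(x_i+x_j)},$$
with $z_{ij}=0$ if $x_i=x_j=0$. The weights $\pi_{ij}$ sum to $\operatorname{Tr}\tau_s\le1$. If $z_{ij}\ne0$, then $x_i+x_j>b$, so
$$\frac{|x_i-x_j|}{x_i+x_j+2a}\ge z_{ij}.$$
Therefore (14) implies
$$-\Psi'(s)\ge\sum_{i,j}\pi_{ij}\psi(z_{ij}),\qquad\psi(z)=z\ln\frac{1+z}{1-z}. \tag{15}$$

We bound the $z_{ij}$ from below by the Cauchy–Schwarz argument familiar from the quantum Cramér–Rao inequality [18]. The operator $U=T_\Gamma O_\Gamma$ is orthogonal and skew-symmetric, and $O_\Gamma=TU$. Hence
$$\operatorname{Tr}\sigma_sH=\frac12\,\mathbf E\sum_{i,j}(\bar x_i-\bar x_j)T_{ij}U_{ji}.$$
Also $\sum_{i,j}U_{ji}^2(x_i+x_j)/2=\operatorname{Tr}\tau_s\le1$. Consequently,
$$|\operatorname{Tr}\sigma_sH|\le(1+2\delta)\Big(\sum_{i,j}\pi_{ij}z_{ij}^2\Big)^{1/2}. \tag{16}$$

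The function $\psi(z)=2\sum_{k\ge1}z^{2k}/(2k-1)$ is increasing and convex in $z^2$, and it vanishes at zero. Jensen's inequality therefore applies to the weights $\pi_{ij}$. From (12), (15) and (16),
$$-\Psi'(s)\ge\psi\big((e^{-2\epsilon s}-12\delta)_+\big).$$
Integrate over $s\ge0$ and substitute $u=e^{-2\epsilon s}$:
$$\Psi(0)\ge\frac1{2\epsilon}\int_0^1\psi\big((u-12\delta)_+\big)\frac{du}u.$$
As $\epsilon\to0$, the integral increases to $\int_0^1\ln\frac{1+u}{1-u}\,du=2\ln2$. Comparing with (13),
$$1+\frac{8N^2}{\delta^7(\ln J)^2}\ge2^{(1-o(1))/\epsilon},$$
where $o(1)$ depends only on $\epsilon$. The factor $8\delta^{-7}$ is polynomial in $1/\epsilon$, so the lemma follows. □

*Upper bound in Theorem 3.* Suppose all pairwise defects are at most $\epsilon$. Then $|\operatorname{tr}X_{ij}|\le\sqrt\epsilon$ for $i\ne j$, and the average in (7) is at most $\epsilon+1/J$. For large $J$, Lemma 4 applies with $\epsilon+\epsilon^2$ in place of $\epsilon$. Thus
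$$R^*(\epsilon)\le2^{-(1-o(1))/(2\epsilon)}.$$

*Lower bound in Theorem 3.* Let $q\ge3$ be odd and $n=2^{(q+1)/2}$. The standard complex Clifford generators, regarded as real matrices, give pairwise anticommuting symmetric involutions $C_1,\dots,C_q$ on $\mathbb R^n$. For $v\in\{\pm1\}^q$, put
$$C(v)=q^{-1/2}\sum_kv_kC_k.$$
This is a symmetric involution of trace zero, so it represents a half-dimensional subspace. Moreover,
$$\tfrac12\big(C(v)C(v')+C(v')C(v)\big)=\xi I,\qquad\xi=v\cdot v'/q.$$
For fixed $v$ and uniform $v'$, the variable $\xi$ is symmetric, with
$$\mathbf E\xi^2=1/q,\qquad\mathbf E\xi^4\le3/q^2. \tag{17}$$

Apply Lemma 2 to this alphabet with $f_1=-\xi^2$, $B=1$ and $\eta=q^{-2}$. By (4),
$$R^*(q^{-1}+q^{-2})\ge2^{-(q+1)/2}q^{-4}.$$
The smallest odd $q$ with $q^{-1}+q^{-2}\le\epsilon$ is $1/\epsilon+O(1)$, which completes the proof. □

### 6.4. Proof of Theorem 4

Since $1+c\sin^2\phi=(1+c/2)(1-\lambda\cos2\phi)$, equation (2) becomes
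$$D(S_i,S_j)=E_{\rm iso}+\tfrac14\operatorname{tr}\ln(I-\lambda X_{ij}). \tag{18}$$
Replacing $S_j$ by its complement changes the sign of $X_{ij}$.

*Achievability.* Use the alphabet $\{C(v)\}$ with
$$f_1=\tfrac14\ln(1-\lambda\xi),\qquad f_2=\tfrac14\ln(1+\lambda\xi),\qquad\eta=q^{-2}.$$
By (17), both averages equal $-\lambda^2/(8q)+O(q^{-2})$. The range $B$ depends only on $\lambda$, and Lemma 2 applies for large $q$.

Given a small $R$, choose the largest odd $q$ with $R\le2^{-(q+1)/2}q^{-4}B^{-2}$. Then $q=(2+o(1))\log_2(1/R)$. Keep $\lceil2^{NR}\rceil$ words and adjoin their complements. A subspace and its own complement are at distance greater than $E_{\rm iso}$, and $f_1,f_2$ control all other pairs. Lemma 1(a) gives
$$E(R)\ge E^\perp(R)\ge E_{\rm iso}-\frac{\lambda^2}{8q}-O(q^{-2})-R\ln2.$$
This proves achievability in (a) and (b). In particular, the numbers $\Delta$ below can be taken to tend to zero with $R$.

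*Converse in (a).* Let $\Delta>E_{\rm iso}-E^\perp(R)$. Take the sets from Lemma 1(c) with $D_0=E_{\rm iso}-\Delta$, and keep one member of each complementary pair. For two retained subspaces, average (18) over $S_j$ and $S_j^\perp$ to obtain
$$\Delta\ge-\tfrac18\operatorname{tr}\ln(I-\lambda^2X_{ij}^2)\ge\tfrac18\lambda^2\operatorname{def}(S_i,S_j).$$
Thus $R\le R^*(8\Delta/\lambda^2)$. Theorem 3 gives
$$\log_2(1/R)\ge(1-o(1))\frac{\lambda^2}{16\Delta},$$
as required.

*Converse in (b).* Put $\kappa=\lambda-\ln(1+\lambda)$. The function
$$\frac{-\ln(1-\lambda x)-\lambda x}{x^2}=\lambda^2\int_0^1\frac{u\,du}{1-\lambda xu}$$
increases on $[-1,1]$ and equals $\kappa$ at $x=-1$. Let $\Delta>E_{\rm iso}-E(R)$, and take the sets from Lemma 1(c) with $D_0=E_{\rm iso}-\Delta$. By (18),
$$\lambda\operatorname{tr}X_{ij}+\kappa\operatorname{tr}X_{ij}^2\le4\Delta\qquad(i\ne j).$$
In particular, $\operatorname{tr}X_{ij}\le4\Delta/\lambda$. Since $\sum_{i,j}\operatorname{tr}X_{ij}=\|\sum_j\Gamma_j\|^2\ge0$, summing over all pairs also gives
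$$\frac1{J^2}\sum_{i,j}\operatorname{tr}X_{ij}^2\le\frac{4\Delta}\kappa+\frac{\lambda+\kappa}{\kappa J}.$$
For small $\Delta$ and large $N$, the hypotheses of Lemma 4 therefore hold with $\epsilon=4\Delta(1+\Delta)/\kappa$. The lemma yields
$$\log_2(1/R)\ge(1-o(1))\frac\kappa{8\Delta},$$
which proves the lower bound in (b). □
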